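# WEIGHTED BASIS PURSUIT ON RANDOM SUPPORTS WITHOUT INCOHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With normalized columns, basis pursuit recovers a single active column from any dictionary without parallel columns, but it can fail on most pairs. We show that this failure can often be removed by changing only the scales of the Laplacian prior. Suppose that the data are noiseless and that every $N$ columns of an $N\times M$ dictionary are linearly independent. Then there are column weights, depending only on the dictionary, for which weighted basis pursuit exactly recovers every vector on all but a fraction $Ck^2M\log^2M/N^2$ of the supports of size $k$. No bound on coherence or conditioning is needed, and signs and magnitudes are arbitrary. When $M/N$ is bounded, the logarithm can be removed, so sparsity of order $\sqrt N$ is reached. For $M\ge4N$, there is a dictionary on which no separable concave penalty exceeds this order. These weights come from a fixed-point argument. At bounded $M/N$, a construction using polynomially many arithmetic operations reaches order $N^{1/3}$.

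***Index Terms***— sparse representations, sparse priors, basis pursuit, coherent dictionaries, optimal transport

## 1. INTRODUCTION

Our starting point is the noiseless model

$$y=\Phi x_0, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has unit-norm columns $\phi_j$ and $x_0$ has at most $k$ nonzero entries. Throughout, $s$ is an integer with $2\le s\le\min(N,M)$ such that every $s$ columns are linearly independent, and $\beta\triangleq M/s$ is the *redundancy*. The dictionary has *full spark* if we can take $s=N$. Independence makes $x_0$ identifiable when $2k\le s$, but it allows columns to be arbitrarily close to one another.

Wipf, Palmer, Rao and Kreutz-Delgado [16] proposed judging a sparse prior by the local minima of its cost function. Their recoverability test involves one active column, and both basis pursuit (BP) and sparse Bayesian learning pass it. They ended by asking which prior is best once non-separable priors are allowed. Later work established advantages of non-separable priors for widely spread magnitudes [17] and for correlated dictionaries, where BP is sensitive to column normalization [15]. This raises a basic question: how well can a *separable* prior do if it is adapted to the dictionary?

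Without adaptation, two active columns are already too many. Suppose that $\Phi$ contains the $N$ coordinate vectors and that its other columns are nearly equal. The difference of any two of the latter is then cheaper to express using the former. Accordingly, the standard guarantees for BP on a given dictionary assume small coherence [8], even when the support is random [3, 14]. Coherent dictionaries have been treated by sampling only incoherent subdictionaries [12], or by exploiting a particular kernel [2]. A rescaling of the columns is computed in [10], under an assumption that a well-conditioned rescaling exists.

The closest result is that of Chandrasekaran, Meka and Stavropoulos [4]. For an arbitrary design and a random support, they construct a change of basis after which $\ell_1$-constrained regression has small prediction error, with a doubly logarithmic dependence on the condition number. Exact recovery by a fixed $\ell_1$ program requires more, since each active column must be distinguished from all of its near copies.

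In this paper, we show that independence alone suffices, provided that $M$ is well below $s^2/\log^2s$. Suitable weights then let BP recover most supports of size up to a constant times $s/(\sqrt M\log M)$ (Theorem 1). For bounded redundancy this improves to order $\sqrt s$ (Theorem 2), and order $s^{1/3}$ is achieved with efficiently computed weights (Theorem 3). Finally, when $M\ge4N$, no separable concave penalty exceeds order $\sqrt N$ on the worst full-spark dictionary (Theorem 4). At fixed redundancy of at least four, a Laplacian prior is therefore minimax optimal among these penalties, up to a constant.

## 2. A FAMILY OF SEPARABLE COST FUNCTIONS

In the noiseless limit, MAP estimation with a factorial prior (a Type I method in [16]) solves

$$\min_x\ \sum_j g_j(|x_j|)\quad\text{subject to}\quad \Phi x=y. \tag{2}$$

We call the penalty *separable concave* if each $g_j:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $g_j(0)=0$. Weighted BP is the case $g_j(t)=w_jt$. Since $2w|x|=\inf_{\gamma>0}(x^2/\gamma+w^2\gamma)$, it corresponds to the linear hyperparameter penalty singled out in [16], with a separate slope for each column.

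For an invertible matrix $A$, write

$$u_j=u_j(A)\triangleq \frac{A\phi_j}{\|A\phi_j\|},\qquad U(A)\triangleq\sum_j u_ju_j^T. \tag{3}$$

BP with columns $u_j$ and weights $w_j$ is equivalent to BP with columns $\phi_j$ and weights $w_j\|A\phi_j\|$. We may therefore choose $A$ freely.

Norms are Euclidean or spectral, $(\cdot)_+$ is the positive part of a symmetric matrix, and $\Pi_V$ is the orthogonal projector onto $V$. The letter $C$ denotes absolute constants.

## 3. PERFORMANCE CONDITIONS

A support $S$ is *recovered* if every $x_0$ supported in $S$ is the only local minimizer of (2) when $y=\Phi x_0$. Let $\varepsilon_k$ be the fraction of supports of size $k$ that are not recovered. The single-column test of [16] asks that $\varepsilon_1=0$.

We will bound $\varepsilon_k$ using two conditions on unit columns $u_1,\dots,u_M$ and weights $w_j\ge1$.

**Condition A.** *For each $j$ there are a vector $m_j$ and an orthogonal projector $P_j$ of rank at most $d$ such that $P_ju_j=u_j$, $\langle m_j,u_j\rangle=w_j$, and*

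$$|\langle m_j,u_l\rangle|+\tfrac12\|(I-P_j)u_l\|\le w_l\quad\text{for all } l. \tag{4}$$

Thus $m_j$ is a dual certificate for column $j$, and it tolerates perturbations orthogonal to a few sensitive directions.

**Condition B.** *The matrix $E\triangleq\sum_j(P_j+m_jm_j^T)$ satisfies $E\preceq LI$ and $\sum_l u_l^TEu_l\le KM$, where $L,K\ge d\max(1,M/s)$.*

This says that no direction is sensitive for too many columns. The first inequality implies the second with $K=L$.

Under these conditions, single-column certificates can be added and then corrected on their sensitive directions. This is modelled on the interpolation construction of [2].

**Lemma 1.** Let $X=\sum_i\xi_ia_i$, where the $\xi_i$ are independent Bernoulli$(p)$, $a_i\ge0$, $\sum_ia_i^2\le\Lambda$ and $\mathrm EX\le1/4$. Then $\Pr(X\ge1/2)\le16p\Lambda$. If all $a_i\le1/4$, then also $\Pr(X\ge1)\le32p^2\Lambda^2$.

*Proof:* The first bound is Chebyshev's inequality. For the second, let $Y=\sum_{i\ne j}(\xi_i-p)(\xi_j-p)a_ia_j$, so that $\mathrm EY^2\le2p^2\Lambda^2$. When $X\ge1$,

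$$Y=(X-\mathrm EX)^2-\sum_i(\xi_i-p)^2a_i^2\ \ge\ (X-\tfrac14)^2-\tfrac14(X+\tfrac14)\ \ge\ \tfrac14.$$

Now apply Markov's inequality to $Y^2$. ■

**Lemma 2.** If every set of at most $s$ columns is independent and Conditions A and B hold, then weighted BP has $\varepsilon_k\le10^4k^2LK/M$.

*Proof:* We may assume $10^4k^2LK\le M$. Since $d\le s\sqrt{LK}/M$, this gives $kd<s$. Define

$$a_j(v)=|\langle m_j,v\rangle|+\|P_jv\|,\qquad e_{ij}=\|P_im_j\|+\|P_iP_j\|.$$

Then $\sum_ja_j(v)^2\le2v^TEv$ and $\sum_je_{ij}^2\le2\operatorname{tr}(P_iE)\le2Ld$. Say that $i$ *touches* $l$ if $a_i(u_l)>1/4$. There are at most $32KM$ such pairs. Put $v_{il}=(I-P_i)u_l$, and call $S$ *good* if:

(i) $\sum_{j\in S\setminus\{i\}}e_{ij}<1/2$ for every $i\in S$;

(ii) $\sum_{j\in S\setminus\{i\}}a_j(v_{il})<\|v_{il}\|/2$ whenever $i\in S$ touches $l$ and $v_{il}\ne0$;

(iii) for every $l$, the sum of $a_i(u_l)$ over those $i\in S$ that do not touch $l$ is less than $1$.

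First include each index in $S$ independently with probability $p=2k/M$. After normalizing $v_{il}$, each sum above has mean at most $p\sqrt{2MLd}<1/4$, so Lemma 1 applies. In (i) and (ii), the requirement $i\in S$ contributes a further factor $p$. The three failure probabilities are therefore at most

$$32Mp^2Ld,\qquad 1024Mp^2LK,\qquad 32p^2\sum_l(2u_l^TEu_l)^2\le128Mp^2LK.$$

Their sum is at most $4736k^2LK/M$. Subsets of good sets are good, and $\Pr(|S|\ge k)\ge1/2$. Hence a uniform $k$-subset fails to be good with at most twice this probability.

It remains to show that a good $k$-subset $S$ is recovered. Fix $x_0$ supported in $S$, with signs $\sigma_i\in\{\pm1\}$ chosen arbitrarily at zero entries. By (i), the equations

$$h_i=-P_i\sum_{j\in S\setminus\{i\}}(\sigma_jm_j+h_j),\qquad i\in S,$$

define a contraction of the set $\{h_i\in\operatorname{range}P_i,\ \max_i\|h_i\|\le1\}$. Take its fixed point and put $\theta=\sum_{i\in S}(\sigma_im_i+h_i)$. Then $P_i(\theta-\sigma_im_i)=0$, so $\langle\theta,u_i\rangle=\sigma_iw_i$ on $S$.

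If no $i\in S$ touches $l$, then (iii) gives $|\langle\theta,u_l\rangle|<1\le w_l$. If $i\in S$ touches $l$, then

$$\langle\theta,u_l\rangle=\sigma_i\langle m_i,u_l\rangle+\sum_{j\in S\setminus\{i\}}\langle\sigma_jm_j+h_j,v_{il}\rangle .$$

By (4) and (ii), $|\langle\theta,u_l\rangle|\le w_l$, strictly unless $u_l\in\operatorname{range}P_i$.

The usual duality argument [8] now applies. Every feasible $x$ satisfies $\sum_jw_j|x_j|\ge\langle\theta,y\rangle=\sum_jw_j|x_{0j}|$. Equality confines $x$ to columns lying in the range of some $P_i$ with $i\in S$. Each range contains at most $d$ columns, because $d<s$. These at most $kd<s$ columns are independent and include those in $S$, so $x=x_0$. ■

## 4. PERFORMANCE ANALYSIS

We will obtain Condition A for every $A$, and then select $A$ to obtain Condition B. The difficulty is that the sensitive directions change with $A$. Forster's theorem [7] spreads out a fixed family of vectors by a linear map. The next lemma does the same for a family that depends on the map.

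Call a sequence of positive definite matrices $A_n$ *degenerate with kernel $F$* if $U(A_n)\preceq5\beta I$ for all $n$ and $A_n$ converges to a matrix $A_\infty$ with kernel $F\ne\{0\}$.

**Lemma 3.** Let $D(A)\succeq0$ be a bounded continuous function of the positive definite matrix $A$, and let $\Delta>0$. Suppose that every degenerate sequence satisfies

$$\limsup_n\ \operatorname{tr}\big(\Pi_FD(A_n)\big)\le\Delta\dim F. \tag{5}$$

Then some $A\succ0$ has $U(A)\preceq4\beta I$ and $D(A)\preceq4\Delta I$.

*Proof:* Let $\chi(A)\in[0,1]$ be continuous, equal to $1$ when $\|U(A)\|\le4\beta$ and to $0$ when $\|U(A)\|\ge5\beta$. Put $H=U+(\beta/\Delta)\chi D$. It suffices to find $A$ with $H(A)\preceq4\beta I$, since then $\chi(A)=1$. Suppose there is none.

The map $A\mapsto[I+n(H(A)-3\beta I)_+]^{-1}$ is continuous and preserves the compact convex set $\{(1+n\sup\|H\|)^{-1}I\preceq A\preceq I\}$. By Brouwer's theorem it has a fixed point $A_n$. The least eigenvalue of $A_n$ is at most $1/(1+n\beta)$. Along a subsequence, $A_n$ therefore converges to some $A_\infty$ whose kernel $F$ has dimension $r\ge1$.

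The spectral projector for the $r$ smallest eigenvalues of $A_n$ tends to $\Pi_F$. These eigenvalues are eventually below $1$, so the fixed-point equation gives $H(A_n)\succeq3\beta I$ on their eigenspace. Consequently $\liminf\operatorname{tr}(\Pi_FH(A_n))\ge3\beta r$.

On the other hand, $F$ contains at most $r$ columns if $r<s$, and at most $M\le\beta r$ columns otherwise. For every other column, $u_j(A_n)$ tends to a vector in $\operatorname{range}A_\infty=F^\perp$. Thus $U$ contributes at most $\beta r$ in the limit. The terms with $\chi(A_n)>0$ are covered by (5) and contribute at most another $\beta r$. This is a contradiction. ■

Next we choose the weights so that every column is equally likely to be selected on pure noise. This is a semi-discrete optimal transport problem [1], and we include the standard argument. Let $z\sim\mathcal N(0,I)$ and $\tau\triangleq\sqrt{2\log4M}>2$.

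**Lemma 4.** For each $A\succ0$ there is a unique $c\in\mathbb R^M$ with $\min_lc_l=0$ such that each index maximizes $|\langle z,u_l\rangle|-c_l$ with probability $1/M$. It lies in $[0,\tau]^M$ and depends continuously on $A$.

*Proof:* The function

$$J(c)=\mathrm E\max_l\big(|\langle z,u_l\rangle|-c_l\big)+\frac1M\sum_lc_l$$

is convex and is unchanged by adding a constant to all entries. When $\min_lc_l=0$ it is at least $\sum_lc_l/M$, so it has a minimizer. No two columns are parallel, so ties have probability zero and $\partial_jJ=1/M-\Pr(j\text{ wins})$. The required vectors are thus exactly the normalized minimizers. A winner $j$ has $|\langle z,u_j\rangle|\ge c_j$, which gives $1/M\le2e^{-c_j^2/2}$ and $c_j\le\tau$.

If $c$ and $c'$ both minimize $J$, equality in the convexity inequality forces a common maximizing index for almost every $z$, and hence for every $z$. The difference of the two maxima is then continuous with finitely many values, so it is constant. Each index is the sole winner somewhere, so $c-c'$ is constant. Continuity follows from uniqueness and compactness. ■

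Set $w_j=4\tau+c_j$. Fix a continuous $\omega:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,1]$. With $\omega_{jl}=\omega(|\langle u_j,u_l\rangle|)$, define

$$\theta_j(z)=z+(w_j-\langle z,u_j\rangle)u_j,$$

$$\Omega_j=\big\{z:\ \omega_{jl}\big(|\langle\theta_j(z),u_l\rangle|-w_l\big)\le1-\omega_{jl}\ \text{ for all } l\ne j\big\}. \tag{6}$$

This convex set enforces the dual constraints of columns close to $u_j$ and ignores distant columns. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $z$ conditioned on $\Omega_j$, and put

$$D_j\triangleq\mu_j\mu_j^T+(I-\Sigma_j)_+^2 .$$

The next lemma uses the fact that a convex set of Gaussian measure at least $1/(4M)$ can be thin in only $O(\log M)$ directions.

**Lemma 5.** For every $A\succ0$, we have $\Pr(\Omega_j)\ge1/(4M)$ and $\operatorname{tr}D_j\le2\tau^2$. The weights $w_j$ give $\varepsilon_1=0$ and satisfy Condition A with $d=9\tau^2$ and

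$$P_j+m_jm_j^T\preceq51\tau^2u_ju_j^T+4D_j. \tag{7}$$

*Proof:* With probability $1/(2M)$, index $j$ is the sole winner in Lemma 4 and $\langle z,u_j\rangle>0$. The event $\langle z,u_j\rangle>w_j$ has probability at most $e^{-\tau^2/2}=1/(4M)$. If the first event occurs and the second does not, then for $l\ne j$,

$$|\langle\theta_j(z),u_l\rangle|\le|\langle z,u_l\rangle|+w_j-\langle z,u_j\rangle<c_l-c_j+w_j=w_l.$$

This proves the probability bound. It also gives a strict dual certificate for column $j$, so $\varepsilon_1=0$.

The conditioned law has relative entropy $\log(1/\Pr(\Omega_j))\le\tau^2/2$ with respect to $\mathcal N(0,I)$. Among laws with a given mean and covariance, the Gaussian minimizes this quantity. Writing $\lambda_i$ for the eigenvalues of $\Sigma_j$, we obtain

$$\|\mu_j\|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le\tau^2.$$

Since $\lambda-1-\log\lambda\ge(1-\lambda)_+^2/2$, it follows that $\|\mu_j\|\le\tau$ and $\operatorname{tr}D_j\le2\tau^2$.

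The set $\Omega_j$ is invariant under translation along $u_j$, so $\mu_j\perp u_j$ and $\Sigma_ju_j=u_j$. Let $R_j$ project onto the eigenvectors of $\Sigma_j$ with eigenvalue at most $1/2$, and define

$$P_j=u_ju_j^T+R_j,\qquad m_j=w_ju_j+\mu_j.$$

Then $P_j$ is an orthogonal projector and $\langle m_j,u_j\rangle=w_j$. The rank bound and (7) follow from $R_j\preceq4(I-\Sigma_j)_+^2$ and $w_j\le5\tau$.

We now check (4) for $l\ne j$. If $|\langle u_j,u_l\rangle|<1/2$, then $|\langle m_j,u_l\rangle|\le5\tau/2+\tau\le w_l-1$, which suffices.

Otherwise $\omega_{jl}=1$. Conditioned on $\Omega_j$, both variables $Y_\pm=w_l\pm\langle\theta_j(z),u_l\rangle$ are then nonnegative. They have log-concave densities, being nonconstant affine images of a log-concave law. Any nonnegative variable with a log-concave density satisfies $\mathrm EY^2\le2(\mathrm EY)^2$ [9], so its mean is at least its standard deviation. With $v=u_l-\langle u_l,u_j\rangle u_j$, this gives

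$$w_l-|\langle m_j,u_l\rangle|\ \ge\ (v^T\Sigma_jv)^{1/2}\ \ge\ 2^{-1/2}\|(I-P_j)u_l\|.\qquad■$$

**Lemma 6.** The function $D=\sum_jD_j$ satisfies the hypotheses of Lemma 3 with $\Delta=320\beta\tau^2$.

*Proof:* Boundedness follows from Lemma 5. Suppose that all $u_l$ and $w_l$ converge along a sequence, and that no other limiting column is parallel to the limit of $u_j$. Each limiting constraint in (6) then holds with equality only on a null set, so the indicator of $\Omega_j$ converges almost everywhere. Since $\Pr(\Omega_j)\ge1/(4M)$, dominated convergence shows that $\mu_j$ and $\Sigma_j$ tend to the moments for the limiting set. In particular, $D$ is continuous on positive definite matrices.

Now take a degenerate sequence, with $r=\dim F$. If $2r+2>s$, then $M\le4\beta r$, and (5) follows from $\operatorname{tr}D\le2\tau^2M$. Assume therefore that $2r+2\le s$. Pass to a subsequence that attains the upper limit in (5) and along which all $u_l$ and $w_l$ converge.

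Consider the vectors $x$ with at most two nonzero entries and $\Phi x\in F$. Choose at most $r$ of them whose images span the images of all of them, and let $W$ be the union of the chosen supports. Then $|W|\le2r$. Every such $x$ is supported in $W$, since otherwise at most $2r+2$ columns would be dependent. Hence the limiting columns with indices outside $W$ lie in $F^\perp$, and no two of them are parallel.

Call $j$ *exceptional* if its limiting correlation with some $l\in W$ is at least $1/4$ in absolute value. Because $U\preceq5\beta I$, there are at most $80\beta|W|\le160\beta r$ exceptional indices, including those in $W$.

For any other $j$, the convergence statement above applies. In the limit, the constraints indexed by $W$ are void, and the rest involve only vectors in $F^\perp$. The limiting $\Omega_j$ is therefore invariant under translation by $F$. Its mean is orthogonal to $F$ and its covariance acts as the identity on $F$, so $\operatorname{tr}(\Pi_FD_j)\to0$. Each exceptional index contributes at most $2\tau^2$, which proves (5). ■

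These lemmas give the main result.

**Theorem 1.** If every $s\ge2$ columns of $\Phi$ are independent, then there are positive weights, depending only on $\Phi$, for which weighted BP has $\varepsilon_1=0$ and, for every $k$,

$$\varepsilon_k\le C\,\frac{k^2M\log^2M}{s^2}. \tag{8}$$

*Proof:* Choose $A$ by Lemmas 3 and 6. Lemma 5 gives $\varepsilon_1=0$ and Condition A. Summing (7) gives Condition B with $L=K=C\beta\tau^2$. Lemma 2 now yields (8), and the weights for $\Phi$ are $w_j\|A\phi_j\|$. ■

## 5. BOUNDED REDUNDANCY

When $\beta$ is small, we can treat the whole span of a column's neighbors as sensitive. Suppose that $T_j$ contains every $l$ with $|\langle u_j,u_l\rangle|\ge1/2$. Then Condition A holds with

$$w_j=1,\qquad m_j=u_j,\qquad P_j=\Pi_{\operatorname{span}\{u_l:\,l\in T_j\}}. \tag{9}$$

Call a collection of index sets a *class* if they are disjoint and their union has at most $s$ elements. The column spans of the sets in a class form a direct sum.

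**Lemma 7.** Let $2\beta\le b\le s$. If $T_1,\dots,T_M$ have size at most $b$, and each index belongs to at most $b$ of them, then they split into at most $2b^2$ classes.

*Proof:* Each set meets at most $b(b-1)$ others, so greedy coloring gives at most $b^2$ families of disjoint sets. Cut each family into groups of $\lfloor s/b\rfloor\ge s/(2b)$ sets, with at most one smaller group. This produces at most $b^2+2\beta b$ classes. ■

**Theorem 2.** If every $s\ge2$ columns are independent, then there is $A\succ0$ such that the weights $\|A\phi_j\|$ give $\varepsilon_1=0$ and $\varepsilon_k\le C\beta^3k^2/s$ for every $k$.

*Proof:* For any $A$, the vector $u_j$ is a strict certificate for column $j$, so $\varepsilon_1=0$. Let $b=80\beta$. We may assume $b\le s$, since otherwise the bound is trivial.

Let $T_j(\rho)=\{l:|\langle u_j,u_l\rangle|\ge\rho\}$ and $V_T=\operatorname{span}\{\phi_l:l\in T\}$, and define

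$$D(A)=4\int_{1/4}^{1/2}\sum_j\Pi_{AV_{T_j(\rho)}}\,d\rho .$$

This function is bounded. It is continuous because, at a given $A$, the sets $T_j(\rho)$ are locally constant for all but finitely many $\rho$.

Consider a degenerate sequence and a fixed subspace $V$. A complement of $V\cap F$ in $V$ is mapped injectively by $A_\infty$ into $F^\perp$. Hence $\operatorname{tr}(\Pi_F\Pi_{A_nV})\le\dim(V\cap F)+o(1)$, uniformly over the finitely many subspaces $V_T$.

Since $U(A_n)\preceq5\beta I$, Lemma 7 applies to the sets $T_j(\rho)$ for each $n$ and each $\rho\ge1/4$. Within one class, the dimensions $\dim(V_T\cap F)$ sum to at most $\dim F$. Thus (5) holds with $\Delta=2b^2$.

Take $A$ from Lemma 3 and use (9) with $T_j=T_j(1/2)$. Then $d\le b$ and $E\preceq2D(A)\preceq16b^2I$. Apply Lemma 2 with $L=K=16b^2$. ■

The fixed-point theorem can be avoided by freezing the neighborhoods and discarding the columns that subsequently move. We use a subspace version of the regularized Tyler iteration [13].

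**Lemma 8.** Suppose that every set of at most $s$ of the unit vectors $u_l$ has Gram determinant at least $\delta>0$. Let $V_j=\operatorname{span}\{u_l:l\in T_j\}$, where the $T_j$ split into at most $q$ classes, and let $\ell\ge2q$. In $O(N+\log(1/\delta))$ matrix iterations one can find $0\prec Q\preceq I$ with

$$\det Q\ge\delta e^{-2N},\qquad \operatorname{tr}(I-Q)\le\frac1\ell\sum_j\dim V_j,\qquad \sum_j\Pi_{Q^{1/2}V_j}\preceq2\ell I.$$

*Proof:* Let the columns of $B_j$ be an orthonormal basis of $V_j$. Starting from $Q_0=I$, iterate

$$Q_{t+1}^{-1}=I+\frac1\ell\sum_jB_j(B_j^TQ_tB_j)^{-1}B_j^T.$$

The map is order preserving and $Q_1\preceq Q_0$, so the $Q_t$ decrease. Each step minimizes the upper bound obtained by linearizing the concave first term of

$$\Psi(Q)=\sum_j\log\det(B_j^TQB_j)-\ell\log\det Q+\ell\operatorname{tr}Q.$$

Hence $\Psi(Q_t)\le\Psi(I)=\ell N$.

Concatenate the bases in one class into a matrix $B$. The Gram determinant of the underlying columns equals $\det(B^TB)$ times the Gram determinants of the individual sets, each of which is at most $1$. So $\det(B^TB)\ge\delta$. For $Q\preceq I$, Fischer's inequality gives

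$$\prod_{j\text{ in the class}}\det(B_j^TQB_j)\ge\det(B^TQB)\ge\delta\det Q.$$

It follows that $(\ell-q)\log(1/\det Q_t)\le\ell N+q\log(1/\delta)$, which proves the determinant bound.

Stop at the first $t$ with $Q_{t+1}\succeq Q_t/2$, and return $Q=Q_t$. Each earlier step at least halves the determinant, which bounds the number of steps. At termination,

$$I\ \preceq\ Q^{1/2}Q_{t+1}^{-1}Q^{1/2}=Q+\frac1\ell\sum_j\Pi_{Q^{1/2}V_j}\ \preceq\ 2I.$$

The other two bounds follow. ■

**Theorem 3.** Suppose that every $s\ge2$ columns are independent, and let $\delta$ be the least Gram determinant of at most $s$ columns. Given $\Phi$ and $s$, one can compute weights in $(0,\infty]$ with

$$\varepsilon_k\le C\beta k/s^{1/3}\quad\text{for every }k,$$

using $\operatorname{poly}(M,N,\log(1/\delta))$ exact arithmetic operations and square roots. An infinite weight removes its column.

*Proof:* Let $\zeta=s^{1/3}/\beta$. We may assume $\zeta\ge128$. Singletons split into at most $2\beta$ classes, so Lemma 8 with $\ell=4\beta$ gives normalized columns $u_j$ with $U\preceq8\beta I$. Their Gram determinants are at least $\delta^2e^{-2N}$.

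Let $T_j=\{l:|\langle u_j,u_l\rangle|\ge1/4\}$. Lemma 7 applies with $b=128\beta$. Run Lemma 8 again with these sets and $\ell=4b^2\zeta$, obtaining $Q$. Remove the columns with $u_j^T(I-Q)u_j>1/8$. Their number is at most

$$64\beta\operatorname{tr}(I-Q)\le64\beta Mb/\ell=M/(8\zeta).$$

Give unit weights to the remaining columns $\hat u_j=Q^{1/2}u_j/\|Q^{1/2}u_j\|$. (Cholesky factors can replace matrix square roots throughout.)

If $j$ and $l$ remain and $l\notin T_j$, then $|\langle\hat u_j,\hat u_l\rangle|\le(1/4+1/8)/(7/8)<1/2$. So (9) applies with $P_j=\Pi_{Q^{1/2}V_j}$ and $d=b$. Since $\sum_j\hat u_j\hat u_j^T\preceq10\beta I$, Condition B holds for the remaining columns with $L=4\ell$ and $K=10\beta(b+1)$.

A uniform support meets a removed column with probability at most $k/(8\zeta)$. Otherwise it is uniform among the remaining columns, of which there are at least $M/2$. Lemma 2 gives

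$$\varepsilon_k\le\frac{k}{8\zeta}+\frac{Ck^2\beta^4\zeta}{M}=\frac{k}{8\zeta}+\frac{Ck^2}{\zeta^2}.$$

Together with $\varepsilon_k\le1$, this proves the claim. ■

Finally, the square root in Theorem 2 cannot be improved, even by nonconvex penalties.

**Theorem 4.** For all $N\ge2$ and $M\ge4N$, there is a full-spark dictionary on which every separable concave penalty satisfies, for every $k$,

$$\varepsilon_k\ge1-2\exp\!\big(-k^2/(192N)\big).$$

*Proof:* Take $2N$ unit vectors, any $N$ of which are independent. Around each, place a cluster of at least $m=\lfloor M/(2N)\rfloor\ge2$ unit columns, using $M$ columns in general position. Make the clusters so tight that the following holds: the difference of two columns from one cluster has coefficients of $\ell_1$ norm at most $1/2$ in every basis drawn from $N$ distinct clusters.

Given a penalty, let $w_j=g_j'(0+)\in[0,\infty]$. Select a column of least slope in each cluster. Let $\mathcal B$ consist of the $N$ selected columns with the smallest slopes, and let $w_*$ be the largest slope in $\mathcal B$. Call the other $N$ clusters *expensive*. All their slopes are at least $w_*$.

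We claim that $S$ is not recovered if it contains two columns $i,j$ from one expensive cluster. The minima used below exist: on each orthant, the cost is concave and bounded below on a polyhedron containing no line, so it attains its infimum [11, §32]. Write $\mathbf e_i$ for the coordinate vectors.

Suppose first that $w_i$ and $w_j$ are finite. As $t\downarrow0$, the vector $x_0=t(\mathbf e_i-\mathbf e_j)$ costs $t(w_i+w_j)+o(t)$. The representation of $\Phi x_0$ in $\mathcal B$ costs at most $tw_*/2$. It is strictly cheaper for small $t$ if $w_i+w_j>0$, and it has zero cost otherwise. In both cases there is a global minimizer other than $x_0$.

Suppose instead that $w_i=\infty$. Let $x^*$ minimize the cost subject to $\Phi x=\phi_i$ and $x_i=0$. For any $x$ near $x^*$ with $\Phi x=\phi_i$, the vector $x'=x+x_i(x^*-\mathbf e_i)$ satisfies both constraints. It differs from $x$ only at $i$ and on the support of $x^*$, where the penalties are locally Lipschitz. Therefore

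$$\operatorname{cost}(x)\ge\operatorname{cost}(x')+g_i(|x_i|)-O(|x_i|)\ge\operatorname{cost}(x^*).$$

So $x^*$ is a local minimizer different from $\mathbf e_i$, and the claim follows.

No support of size $k>N$ is recovered, so assume $k\le N$. Include each index independently with probability $p=k/(2M)$. Then $k/(6N)\le mp\le1/4$, and a given cluster receives at least two indices with probability at least

$$\binom m2p^2(1-mp)\ge\frac{3}{16}(mp)^2\ge\frac{k^2}{192N^2}.$$

The random set is thus recovered with probability at most $\exp(-k^2/(192N))$. It has size at most $k$ with probability at least $1/2$, and subsets of recovered sets are recovered. Hence $1-\varepsilon_k$ is at most twice this bound. ■

## 6. DISCUSSION

Fix the redundancy $M/N\ge4$ and ask that, say, 99% of supports be recovered. Theorems 2 and 4 show that the best separable concave penalty, on the worst full-spark dictionary, reaches sparsity of order exactly $\sqrt N$. A convex penalty attains this order. Below it, nonconvexity and non-separability are not needed for noiseless recovery of most supports, however correlated the columns are.

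Above this level, separability is a real restriction. Consider the atomic norm [5] that minimizes $\sum_T\|\Phi v_T\|$ over decompositions $x=\sum_Tv_T$ into $k$-sparse vectors. It is at least $\|\Phi x\|$, with equality only if every $\Phi v_T$ is a nonnegative multiple of $\Phi x$. It therefore recovers every support when $2k\le s$, although its definition involves $\binom Mk$ terms. This gives the closing question of [16] a concrete target: a tractable non-separable prior that passes $\sqrt N$ on every full-spark dictionary of bounded redundancy.

Theorem 1 also has a geometric reading. Given any $M$ lines through the origin of $\mathbb R^N$ in general position, one can choose an antipodal pair of points on each so that all $2M$ points are vertices of their convex hull. For all but a fraction $Ck^2M\log^2M/N^2$ of the sets of $k$ lines, every choice of one point per line then spans a face. Weak neighborliness of this kind is known for randomly projected cross-polytopes [6]. Here it holds, at a lower order, for prescribed directions.

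Three limitations remain. The results concern noiseless data, and stability bounds for the coefficients must depend on conditioning. We have not shown that the weights of Theorems 1 and 2 can be found efficiently. Finally, for large $M/N$ there is a gap between $N/(\sqrt M\log M)$ and $\sqrt N$, and (8) gives nothing once $M$ reaches order $N^2/\log^2N$.

## 7. REFERENCES

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, 20:61–76, 1998.

[2] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 67(6):906–956, 2014.

[3] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Annals of Statistics*, 37(5A):2145–2177, 2009.

[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

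[5] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 12:805–849, 2012.

[6] D. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, 35:617–652, 2006.

[7] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, 65(4):612–625, 2002.

[8] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Information Theory*, 50(6):1341–1344, 2004.

[9] S. Karlin, F. Proschan, and R. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, 11:1023–1033, 1961.

[10] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," *Proc. Conf. Learning Theory*, 2024.

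[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[12] K. Schnass, "Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary," arXiv:2606.24323, 2026.

[13] Y. Sun, P. Babu, and D. Palomar, "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms," *IEEE Trans. Signal Processing*, 62(19):5143–5156, 2014.

[14] J. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, 25(1):1–24, 2008.

[15] D. Wipf, "Sparse estimation with structured dictionaries," *Advances in Neural Information Processing Systems 24*, 2011.

[16] D. Wipf, J. Palmer, B. Rao, and K. Kreutz-Delgado, "Performance evaluation of latent variable models with sparse priors," *IEEE Int. Conf. Acoustics, Speech, and Signal Processing*, 2007.

[17] D. Wipf, B. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Information Theory*, 57(9):6236–6255, 2011.
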